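# On Strong Consistency and the Excess Code Length of Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection on finite alphabets by an information criterion with compensation term $(k(g)/2)d(n)$, where $d$ is nondecreasing, unbounded and $o(n)$. For classification, we allow any finite family of compact subanalytic models, smooth or singular, when the true conditional probability is positive and has a unique smallest model. We prove that the selection is strongly consistent if and only if predictive coding based on it costs only $O(1)$ more, in expectation, than coding with the true model known. If $d$ is slowly varying and a condition on tangent directions holds, as it does for smooth models, there is an exact law: the probability of making any error between times $N$ and $N'\ge 2N$ is asymptotic to $1-e^{-R}$, where $R$ is the expected excess code length in nats over those times.

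We then prove both results for Markov orders and context trees with no bound on the depth, for sources with positive transition probabilities. Finally, we determine exactly which of these functions $d$ make the unbounded order estimator strongly consistent for all irreducible Markov chains.

Keywords: model selection, error probability, strong consistency, predictive coding, singular models, Markov order, context tree, integral test.

## 1 Introduction

A class $y$ in a finite set $Y$, $\beta=|Y|\ge2$, is to be predicted from an attribute $x$. After each example, a model is selected, its parameters are estimated, and the next class is encoded with the estimate. One wants the selected model to be eventually correct, and one wants the selection to add little to the code length. We show that, for information criteria, these are the same requirement.

**Assumption 1** *The examples $z_t=(x_t,y_t)$ are independent and identically distributed. The attribute $x_t$ determines a state $s_t$ in a finite set $S$, and each state has probability $\pi[s]>0$. Given $x_t$, the class has law $\theta^*(\cdot|s_t)$, where all $\theta^*(y|s)$ are positive.*

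A model $g$ consists of a set $M_g$ of conditional probabilities $\theta(y|s)$ and a number $k(g)$, usually its number of parameters.

**Assumption 2** *The family $G$ of models is finite. Each $M_g$ is compact and subanalytic, and contains a point with positive entries. Among the models containing $\theta^*$, exactly one, $g^*$, has the least $k(g)$.*

Compact semialgebraic sets and analytic images of cubes are subanalytic. The partition models of Suzuki [14] are therefore included, as are mixtures, networks with hidden variables, and neural networks with bounded weights on $S$.

Let $c_n[y,s]$ count the $t\le n$ with $(s_t,y_t)=(s,y)$. The information criterion is

$$L(g,z^n)=\min_{\theta\in M_g}\sum_{s,y}-c_n[y,s]\log\theta(y|s)+\frac{k(g)}2d(n). \tag{1}$$

**Assumption 3** *The selected model $\hat g_n$ minimizes Eq. (1). The function $d$ is positive and nondecreasing, $d(n)\to\infty$, and $d(n)/n\to0$.*

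We call $d$ *slowly varying* if also $d(n+1)-d(n)=o(d(n)/n)$. This holds for $\log\log n$ and $\log n$, and it implies $d(n)=n^{o(1)}$.

**Assumption 4** *The estimate $\hat\theta_{g,n}$ maximizes $\sum_{s,y}(c_n[y,s]+a_g[y,s])\log\theta(y|s)$ over $M_g$, for fixed $a_g[y,s]>0$.*

For partition models this includes the Laplace estimators. Let $D_s(\theta)$ be the Kullback-Leibler divergence $D(\theta^*(\cdot|s)\|\theta(\cdot|s))$, and put

$$P_n=P\{\hat g_n\ne g^*\},\qquad \Delta_n=E[D_{s_{n+1}}(\hat\theta_{\hat g_n,n})-D_{s_{n+1}}(\hat\theta_{g^*,n})].$$

Thus $\Delta_n$ is the expected number of extra nats spent on $y_{n+1}$ because $g^*$ is unknown.

Our main result (in Section 4) is that $\hat g_n=g^*$ eventually almost surely if and only if $\sum\Delta_n$ converges. For slowly varying $d$, under a condition (N) that holds for smooth models and many singular ones, we prove

$$P\{\hat g_n\ne g^*\text{ for some }N\le n\le N'\}\simeq1-\exp\Big(-\sum_{n=N}^{N'}\Delta_n\Big) \tag{2}$$

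as $N\to\infty$, uniformly in $2N\le N'\le\infty$. Here $\simeq$ means that the ratio tends to one. For a strongly consistent criterion, the probability of ever erring again is thus asymptotically equal to the total excess code length still to be paid. Each side depends on the dimensions, the singularities and $d$, but the relation between them does not. Informally, errors come in short episodes, and an episode costs one nat on average.

Suzuki [14] treated the error probability, strong consistency and the divergence as three problems. Following Hannan and Quinn [9], he obtained strong consistency for $d(n)=(2+\varepsilon)\log\log n$. He also gave the risk $k(g^*)/(2n)+o(1/n)$ and summed it to the redundancy $(k(g^*)/2)\log n+O(1)$. The remainder need not be summable, however. Our result shows that this redundancy is attained precisely by the strongly consistent criteria. For normal regression, Speed and Yu [13] compared selection and prediction at the order $\log n$. For mixtures, Gassiat and van Handel [8] showed that the minimal penalty has order $\log\log n$.

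We also remove the finiteness of $G$ for Markov sources (in Section 5). Csiszár and Shields [4] proved that $d(n)=\log n$ is strongly consistent with no bound on the order, and Garivier [7] proved the same for context trees. Van Handel [17] reached $C\log\log n$, with a large constant $C$ and a logarithmic bound on the order. Whether a penalty below $\log n$ suffices with no bound was left open; see Talata [15]. We prove that, under Assumption 3, the unbounded order estimator is strongly consistent for every irreducible chain if and only if

$$\sum_n\frac1n\,d(n)^{l/2}e^{-l\,d(n)/2}<\infty \tag{3}$$

with $l=(\beta-1)^2$.

Several tools are borrowed. Tangent cones for likelihood ratios go back to Chernoff; see Drton [5]. The equality of training gain and test loss for singular models appears in Watanabe [18]. For two nested smooth models, the consistency test alone is Kolmogorov's test [11] after a Gaussian approximation. Computing hitting probabilities from sojourn times is the method of Berman [3] and Aldous [2]. Counting Markov paths by their transitions is due to Whittle [19].

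## 2 The Error Probabilities

For use in Section 5, we replace Assumption 1 in Sections 2 and 3 by a weaker one.

**Assumption 1′** *Given the past and $s_t$, the class $y_t$ has the positive law $\theta^*(\cdot|s_t)$. The next state is drawn from a fixed law depending only on $(s_t,y_t)$. The chain $(s_t)$ is irreducible, with stationary law $\pi$.*

Positive constants $C,c$ may change from line to line and may depend on the source and the models. Events indexed by $n$ are *negligible* if their probabilities are $O(e^{-n^c})$. A statement holds *typically* if it holds outside negligible events.

On the space of arrays $h$ with $\sum_yh(y|s)=0$ for each $s$, we use the Fisher norm

$$|h|^2=\sum_s\pi[s]Q_s(h),\qquad Q_s(h)=\sum_y\frac{h(y|s)^2}{\theta^*(y|s)}.$$

The letter $\xi$ denotes a standard Gaussian vector in this space.

**Lemma 1** *If $\theta^*\in M_g$, there are a closed cone $C_g$ and $0<\alpha\le1$ such that*
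$$|\operatorname{dist}(\theta^*+h,M_g)-\operatorname{dist}(h,C_g)|\le C|h|^{1+\alpha}\qquad(|h|\le1).$$

Proof of Lemma 1: A bounded globally subanalytic function of $r>0$ has a limit as $r\to0$, and approaches it at a rate $O(r^\alpha)$. Such functions are preserved by suprema and limits over subanalytic parameters [16].

Apply this to $u_r(z)=r^{-1}\operatorname{dist}(\theta^*+rz,M_g)\le|z|$. These functions are 1-Lipschitz, so they converge locally uniformly to some $u$. The limit is positively homogeneous. As a limit of distance functions, it is the distance to its zero set $C_g$. Finally, $\sup_{|z|=1}|u_r(z)-u(z)|$ is subanalytic and tends to zero, so it is $O(r^\alpha)$. Q.E.D.

Put $\delta_g(z)=\operatorname{dist}(z,C_g)$ and $\rho_g(z)=\max\{\langle v,z\rangle:v\in C_g,\ |v|\le1\}$. Both are 1-Lipschitz, and $\delta_g^2+\rho_g^2=|z|^2$.

A *rival* is a model $g\ne g^*$ containing $\theta^*$. Write $l_g=k(g)-k(g^*)$, and let $l$ be the least $l_g$ over the rivals. Define

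$$f_0(z)=\max_{g\text{ rival}}\frac l{l_g}\,\frac{\rho_g(z)^2-\rho_{g^*}(z)^2}2=\frac{|z|^2-\psi(z)^2}2. \tag{4}$$

Here
$$\psi=\min_{g\text{ rival}}\{(1-l/l_g)|z|^2+(l/l_g)(\delta_g^2+\rho_{g^*}^2)\}^{1/2}$$
is Lipschitz. Let $\kappa=\max_{|z|=1}2f_0(z)\le1$, with $\kappa=0$ if there is no rival. When $\kappa>0$, put

$$f=f_0/\kappa,\qquad\gamma_n=\frac{l\,d(n)}{2\kappa},\qquad q(\gamma)=P\{f(\xi)>\gamma\}.$$

The function $f$ is positively homogeneous of degree two, and

$$f(z)\le|z|^2/2,\qquad|f(z+w)-f(z)|\le C(|z|+|w|)|w|. \tag{5}$$

The following condition says that a smallest rival has a direction normal to the true model. It implies $\kappa=1$.

**(N)** *For some rival $g$ with $l_g=l$, there is a nonzero $v\in C_g$ such that $\langle v,w\rangle\le0$ for all $w\in C_{g^*}$.*

**Example 1** *Suppose that a rival exists, and that each model containing $\theta^*$ is a manifold of dimension $k(g)$ near $\theta^*$, as partition models are. The cones are subspaces, and (N) follows by counting dimensions. If the rivals contain $M_{g^*}$, then $q(\gamma)$ is within constant factors of $P\{\chi_l^2>2\gamma\}$.*

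**Example 2** *Suppose that $C_{g^*}$ is a subspace and that the cone of a smallest rival contains $C_{g^*}+v$ for some $v\notin C_{g^*}$. This is the usual situation when a component is added to a mixture. Then (N) holds, although $q$ need not be a $\chi^2$ tail.*

**Theorem 1** *If $\kappa\le0$, the events $\{\hat g_n\ne g^*\}$ are negligible. If $\kappa>0$,*
$$P_n=(1+o(1))\,q(\gamma_n)+O(e^{-n^c}).$$

Proof of Theorem 1: Put

$$\ell_n(\theta)=\sum_{s,y}c_n[y,s]\log\frac{\theta(y|s)}{\theta^*(y|s)},\qquad\Lambda_n(g)=\max_{M_g}\ell_n,\qquad\hat h_g=\sqrt n(\hat\theta_{g,n}-\theta^*).$$

Define $Z_n$ by $\langle Z_n,h\rangle=n^{-1/2}\sum_{t\le n}h(y_t|s_t)/\theta^*(y_t|s_t)$. Take one $\alpha$ in Lemma 1 for all models, and let $\eta=\alpha/20$. The proof has four steps, whose conclusions are also used later.

Step 1. We approximate the likelihoods. By the exponential inequality for finite irreducible chains, typically every count is within $n^{1/2+\eta}$ of $n\pi[s]\theta^*(y|s)$. Then $|Z_n|\le Cn^\eta$.

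Let $h=\sqrt n(\theta-\theta^*)$. The inequality $\log x\le x-1-c(x-1)^2$, valid on bounded intervals, gives $\ell_n(\theta)\le\langle Z_n,h\rangle-c|h|^2$. Hence $\ell_n(\theta)\ge-C$ forces $|h|\le Cn^\eta$. In that range,

$$\ell_n(\theta)=\langle Z_n,h\rangle-|h|^2/2+O(n^{3\eta-1/2}).$$

With Lemma 1, this shows that typically

$$\Lambda_n(g)\le-cn\quad(\theta^*\notin M_g),\qquad\Lambda_n(g)=\rho_g(Z_n)^2/2+o(1)\quad(\theta^*\in M_g). \tag{6}$$

If $\theta^*\in M_g$, the maximizer of $\ell_n$ is typically close to $\theta^*$. Comparing with it in Assumption 4 gives $\ell_n(\hat\theta_{g,n})\ge\Lambda_n(g)-C$. Lemma 1 also gives $\langle Z_n,\hat h_g\rangle\le\rho_g(Z_n)|\hat h_g|+o(1)$. Completing squares and expanding $D_s$, we obtain, typically,

$$|\hat h_g-Z_n|^2\le\delta_g(Z_n)^2+C,\qquad\big||\hat h_g|-\rho_g(Z_n)\big|\le C,\qquad nD_s(\hat\theta_{g,n})=Q_s(\hat h_g)/2+o(1). \tag{7}$$

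Step 2. We approximate $Z_n$. Cut the sequence at the visits to a fixed state. The cycles are independent and identically distributed, with mean length $\mu$ and an exponential moment. By optional stopping, the increment of the martingale $\sqrt nZ_n$ over a cycle has mean zero and covariance $\mu I$.

We use Zaitsev's theorem [20]. Independent identically distributed centered vectors with a nondegenerate covariance and an exponential moment can be coupled with Gaussian vectors of the same covariance so that, with probability at least $1-Ce^{-cx}$, the first $j$ partial sums differ by at most $C\log j+x$.

Apply it on successive dyadic blocks of cycles. Typically, the number of cycles by time $n$ is $n/\mu+O(n^{2/3})$, and no cycle begun by then is longer than $n^{1/3}$. We obtain a standard Brownian motion $W$ such that typically $|\sqrt nZ_n-W(v)|\le n^{2/5}$ for $n\le v\le n+1$. The stationary Ornstein-Uhlenbeck process $U_t=e^{-t/2}W(e^t)$ therefore typically satisfies

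$$|Z_n-U_t|\le Cn^{-1/10}\qquad(\log n\le t\le\log(n+1)). \tag{8}$$

Step 3. Let $\kappa>0$. We show that, for every $\varepsilon>0$, as $\gamma\to\infty$,

$$-q'(\gamma)/q(\gamma)\to1,\qquad E[\,|\xi|^4;\ |\xi|^2>2(1+\varepsilon)\gamma\,]=o(q(\gamma)). \tag{9}$$

Write $f(\xi)=A|\xi|^2/2$, where $A=2f(\xi/|\xi|)\le1$ is independent of $|\xi|$. If $\bar F$ is the Gamma tail of $|\xi|^2/2$, then $q(\gamma)=E[\bar F(\gamma/A);A>0]$.

Every event $\{A>1-\varepsilon\}$ has positive probability, so $q(\gamma)\ge e^{-(1+o(1))\gamma}$. This gives the second claim. It also shows that $\{A\le1-\varepsilon\}$ contributes $o(q)$ to both $q$ and $-q'$. The first claim follows because $-\bar F'/\bar F\to1$.

Step 4. If $\kappa\le0$, Eq. (6) and Assumption 3 typically exclude an error. Otherwise, fix $\vartheta>0$. By Eqs. (4), (6) and (8), typically

$$\max_{\log n\le t\le\log(n+1)}f(U_t)\ge\gamma_n+\vartheta\ \Longrightarrow\ \hat g_n\ne g^*\ \Longrightarrow\ f(U_{\log n})>\gamma_n-\vartheta. \tag{10}$$

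By Eq. (9), $q(\gamma\pm\vartheta)\simeq e^{\mp\vartheta}q(\gamma)$. Let $\vartheta\to0$. Q.E.D.

## 3 Strong Consistency of Model Selection

**Theorem 2**

1. *If $\sum d(n)P_n/n<\infty$, then $\hat g_n=g^*$ eventually a.s. Otherwise $\hat g_n\ne g^*$ infinitely often a.s.*
2. *If (N) holds and $d$ is slowly varying, then, uniformly in $2N\le N'\le\infty$,*
$$P\{\hat g_n\ne g^*\text{ for some }N\le n\le N'\}\simeq1-\exp\Big(-\sum_{n=N}^{N'}\frac{\gamma_nP_n}n\Big).$$

Proof of Theorem 2: The case $\kappa\le0$ follows from Theorem 1 and the Borel-Cantelli lemma. Let $\kappa>0$, and interpolate $\gamma(\log n)=\gamma_n$ linearly. For $t_0<t_1\le\infty$, put

$$J=\int_{t_0}^{t_1}\gamma(t)q(\gamma(t))\,dt,\qquad H=P\{f(U_t)\ge\gamma(t)\text{ for some finite }t\in[t_0,t_1]\}.$$

By Eq. (9), $\gamma q(\gamma)$ eventually decreases to zero. Hence the series in part 1 converges exactly when $J<\infty$ for $t_1=\infty$.

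Adding a constant $\vartheta$ to $\gamma(\cdot)$ multiplies $J$ by $e^{-\vartheta}+o(1)$. In part 2, the sum is asymptotic to $J$ over $[\log N,\log N']$, and the negligible events after time $N$ have total probability $o(\min(J,1))$, since $d(n)=n^{o(1)}$. By Eq. (10), it suffices to prove two statements about continuous nondecreasing functions $\gamma(t)\to\infty$:

- The event $f(U_t)\ge\gamma(t)$ occurs for arbitrarily large $t$ with probability zero or one, according as the integral converges or diverges.
- If $\kappa=1$ and $\gamma'=o(\gamma)$, then $H\simeq1-e^{-J}$ for $t_1\ge t_0+\log2$.

All limits below are taken as $t_0\to\infty$, uniformly in $t_1$. The proof has five steps.

Step 1. We bound the weighted time spent above the boundary after reaching it. Fix $t\in[t_0,t_1]$ and $z$ with $f(z)\ge\gamma(t)$. Write

$$\gamma=\gamma(t),\qquad x=f(z)-\gamma,\qquad\bar\gamma_u=\gamma(t+u),\qquad v=1-e^{-u},$$

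$$p_u=P\{f(e^{-u/2}z+\sqrt v\,\xi)>\bar\gamma_u\},\qquad V(t,z)=\int_0^{t_1-t}\bar\gamma_up_u\,du.$$

The argument of $f$ has the law of $U_{t+u}$ given $U_t=z$. Fix $0<\varepsilon\le1/4$. Call $z$ *moderate* if $|z|^2\le2(1+\varepsilon)\gamma$, and call $u$ *late* if $e^{-u/2}|z|\sqrt{\bar\gamma_u}\le1$.

For late $u$, Eqs. (5) and (9) give
$$p_u\le q(\bar\gamma_u-C)+P\{|\xi|^2>4\bar\gamma_u\}\le Cq(\bar\gamma_u).$$
So the late times contribute at most $CJ$ to $V$.

Let $z$ be moderate. By Eq. (5), the event defining $p_u$ implies
$$C(\sqrt{v\bar\gamma_u}\,|\xi|+v|\xi|^2)\ge v\bar\gamma_u-x.$$
Hence

$$p_u\le Ce^{-cv\bar\gamma_u}\qquad\text{whenever }v\bar\gamma_u\ge2x. \tag{11}$$

On $u\le1$, substitute $w=u\bar\gamma_u$. Monotonicity gives $\bar\gamma_u\,du\le dw$, so this range contributes at most $C(1+x)$. If $x=0$, the range $K/\gamma\le u\le1$ contributes at most $Ce^{-cK}$.

For $u\ge1$, Eq. (11) applies because $x\le\gamma/4$. If such a $u$ is not late, then $\bar\gamma_u\ge\max(\gamma,e^{u/2}/2)$. These times therefore contribute $o(1)$. Writing $V_K=\int_0^{K/\gamma}\bar\gamma_up_u\,du$, we have, for moderate $z$,

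$$V\le C(1+x+J),\qquad\text{and}\qquad V\le V_K+Ce^{-cK}+CJ+o(1)\ \text{ if }x=0. \tag{12}$$

For arbitrary $z$, we have

$$V\le C(|z|^4+J). \tag{13}$$

To see this, consider the times that are not late. Those with $\bar\gamma_u\le2|z|^2$ satisfy $e^{u/2}\le2|z|^2$, and contribute $O(|z|^2\log|z|)$. The others satisfy $p_u\le P\{|\xi|^2\ge\bar\gamma_u/2\}$ and $\bar\gamma_u\ge e^{u/2}$, and contribute $O(1)$.

Step 2. Let $\tau$ be the first $t\ge t_0$ with $f(U_t)\ge\gamma(t)$. A *hit* is the event that $\tau$ is finite and at most $t_1$. Fubini's theorem and the strong Markov property give

$$J=E[V(\tau,U_\tau);\ \text{hit}]. \tag{14}$$

Put $q_0=q(\gamma(t_0))$. By Gaussian concentration, the maximum of $|U|$ on a unit interval exceeds a large $r$ with probability at most $e^{-(r-C)^2/2}$. Summing over unit intervals and using monotonicity,

$$E[\,|U_\tau|^4;\ \text{hit},\ U_\tau\text{ not moderate}\,]\le Ce^{-(1+\varepsilon/2)\gamma(t_0)}+C\int_{t_0}^{t_1}e^{-(1+\varepsilon/2)\gamma(t)}dt=o(q_0+J).$$

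By Eq. (9), $E[1+x;\ \tau=t_0]=O(q_0)$.

Let $B$ be the event of a hit with $\tau>t_0$ and $U_\tau$ moderate. On $B$, continuity gives $x=0$. For $J\le1$, Eqs. (12)-(14) now yield

$$J=E[V;B]+O(q_0)+o(J),\qquad H=P(B)+O(q_0)+o(J). \tag{15}$$

Step 3. We prove the zero-one statement. If the integral diverges, choose $t_1$ so that $J=1$. Eqs. (12) and (15) give $H\ge c$ for all large $t_0$. So the boundary is reached at arbitrarily large times with positive probability. The tail $\sigma$-field of $W$ is trivial, so this probability is one.

For the converse, take a large constant boundary $\gamma$ and a moderate $z$ with $f(z)\ge\gamma$. If $u\le1/(6\gamma)$, homogeneity gives

$$f(e^{-u/2}z+\sqrt v\,z/|z|)\ge\gamma+\sqrt{v\gamma/3}.$$

By Eq. (5), the value stays above $\gamma$ when $z/|z|$ is replaced by any vector within a small constant distance of it. Thus $p_u\ge c$ for these $u$, and $V\ge c$.

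Apply Eq. (14) to an interval of length two. It shows that a moderate hit in the first half has probability at most $C\gamma q(\gamma)$. A hit that is not moderate has probability $o(q(\gamma))$. Now use the boundary $\gamma(j)$ on $[j,j+1]$, and apply the Borel-Cantelli lemma.

Step 4. From now on, let $\kappa=1$, $\gamma'=o(\gamma)$ and $t_1\ge t_0+\log2$. For fixed $K$, the boundary moves by $o(1)$ in time $K/\gamma$. Therefore $J\ge(K-o(1))q_0$ for every $K$, that is, $q_0=o(J)$.

Take a moderate $z$ with $x=0$, and let $u=w/\gamma$ with $w\le K$. For bounded $\xi$, the displacement from $z$ to $e^{-u/2}z+\sqrt v\,\xi$ is $O(\gamma^{-1/2})$. It changes $|z|^2/2$ by

$$-w+\sqrt{2w}\,\zeta+O(\varepsilon)+o(1),$$

where $\zeta=\langle\xi,z/|z|\rangle$ is standard normal. By Eq. (4), $\psi(z)\le\sqrt{2\varepsilon\gamma}$. Since $\psi$ is Lipschitz, $\psi^2$ changes by only $O(\sqrt\varepsilon)+o(1)$.

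Let $t_0\to\infty$, then $\varepsilon\to0$, then $K\to\infty$. Uniformly over these $z$, the quantity $V_K$ tends to

$$\int_0^\infty P\{\sqrt{2w}\,\zeta>w\}\,dw=E[2\zeta^2;\ \zeta>0]=1. \tag{16}$$

For $J\le1$, Eqs. (12) and (15) thus give $J\le(1+o(1)+CJ)H$.

For the reverse inequality, extend a finite $t_1$ to $t_1+2K/\gamma(t_1)$. This adds $O(Kq_0)=o(J)$ to $J$. On $B$, the extended interval contains $[\tau,\tau+K/\gamma(\tau)]$. Eq. (14) on this interval, with Eq. (16), gives $P(B)\le(1+o(1))J$. We conclude that

$$H=J\,(1+o(1)+O(J))\qquad(J\le1). \tag{17}$$

Step 5. It suffices to consider sequences of intervals along which $J\to J_0\in[0,\infty]$. The case $J_0=0$ is Eq. (17).

Let $0<J_0<\infty$, and divide the interval into $r$ pieces, each with integral $J/r$. Their lengths tend to infinity, because the integrand tends to zero. From each piece remove an initial segment whose length tends to infinity but whose integral tends to zero. By Eq. (17), this changes $H$ by $o(1)$.

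The process $U$ is strongly mixing, so hits in the remaining pieces are asymptotically independent. Hence
$$1-H=(1-J_0/r+O(r^{-2}))^r+o(1).$$
Letting $r\to\infty$ gives $H\to1-e^{-J_0}$. The case $J_0=\infty$ follows by passing to subintervals. Q.E.D.

## 4 The Kullback-Leibler Divergence

The weight $\gamma_n/n$ in Theorem 2 came from the time spent above the boundary. We now show that, under (N), it is also the cost of one error.

**Theorem 3** *Under Assumptions 1-4, if $\kappa>0$, then*

$$\Delta_n=b_n\frac{\gamma_nq(\gamma_n)}n+O(e^{-n^c}),\qquad\kappa-o(1)\le b_n\le1+o(1).$$

*If (N) holds, the same is true under Assumption 1′ with an aperiodic chain. If $\kappa\le0$, then $\Delta_n=O(e^{-n^c})$.*

Proof of Theorem 3: Comparison with a positive point of $M_g$ in Assumption 4 gives $-\log\hat\theta_{g,n}(y|s)\le C(n+1)$. So negligible events contribute $O(e^{-n^c})$ to $\Delta_n$. This settles the case $\kappa\le0$.

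Let $\kappa>0$, and write
$$X_n=n[D_{s_{n+1}}(\hat\theta_{\hat g_n,n})-D_{s_{n+1}}(\hat\theta_{g^*,n})].$$
By Eq. (7), typically $|X_n|\le C(1+|Z_n|^2)$. By Eqs. (8) and (9), the typical part of $\{|Z_n|^2>2(1+\varepsilon)\gamma_n\}$ contributes $o(q(\gamma_n))$ to $E|X_n|$. It remains to consider

$$A_n=\{\hat g_n\ne g^*,\ |Z_n|^2\le2(1+\varepsilon)\gamma_n\},$$

which has probability $(1+o(1))q(\gamma_n)+O(e^{-n^c})$.

Under Assumption 1, $s_{n+1}$ is independent of $z^n$. By Eq. (7), typically on $A_n$,

$$E[X_n|z^n]=\frac{\rho_{\hat g_n}(Z_n)^2-\rho_{g^*}(Z_n)^2}2+O(\sqrt{\gamma_n}).$$

The first term is at most $(1+\varepsilon)\gamma_n$. It is at least $\kappa\gamma_n-o(1)$ by Eq. (6), because $\hat g_n$ was preferred to $g^*$. Let $\varepsilon\to0$.

Now assume (N) and an aperiodic chain. Since $\kappa=1$, the same lower bound shows that typically on $A_n$
$$\delta_{\hat g_n}(Z_n)^2+\rho_{g^*}(Z_n)^2\le2\varepsilon\gamma_n+o(1).$$
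Eq. (7) then gives $X_n=Q_{s_{n+1}}(Z_n)/2+O(\sqrt\varepsilon\,\gamma_n)$.

Put $r=\lceil n^{1/4}\rceil$, so that $|Z_n-Z_{n-r}|=O(n^{-1/4})$. By Eqs. (8)-(10), $A_n$ differs from
$$A_n'=\{f(Z_{n-r})>\gamma_n,\ |Z_{n-r}|^2\le2(1+\varepsilon)\gamma_n\}$$
by an event of probability $o(q(\gamma_n))+O(e^{-n^c})$. We may therefore replace $Z_n$ by $Z_{n-r}$ and $A_n$ by $A_n'$.

Given the past up to time $n-r$, the law of $s_{n+1}$ is within $Ce^{-cr}$ of $\pi$. On $A_n'$,
$$\sum_s\pi[s]Q_s(Z_{n-r})/2=|Z_{n-r}|^2/2\in[\gamma_n,(1+\varepsilon)\gamma_n].$$
Let $\varepsilon\to0$. Q.E.D.

**Theorem 4** *Under Assumptions 1-4, the following are equivalent:*

1. *$\hat g_n=g^*$ eventually a.s.;*
2. *$\sum d(n)P_n/n<\infty$;*
3. *the excess code length $\sum_{n\le N}\Delta_n$ is bounded in $N$.*

*If they hold, $\sum\Delta_n$ converges. If they fail, errors occur infinitely often a.s., and $\sum\Delta_n=+\infty$. If (N) holds and $d$ is slowly varying, then Eq. (2) holds in either case.*

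Proof of Theorem 4: By Theorems 1 and 3, $\Delta_n$ lies between two positive multiples of $d(n)P_n/n$, up to absolutely summable terms. Apply part 1 of Theorem 2. Under (N) and slow variation, $q(\gamma_n)=\exp(-n^{o(1)})$, so $\Delta_n\simeq\gamma_nP_n/n$. Apply part 2. Q.E.D.

## 5 Markov Orders and Context Trees without a Bound

Let $(y_t)$ be a stationary Markov source of order $T$ with positive transition probabilities. As in [14], the past $y_{-\infty}^0$ is known.

A *context tree* is a finite set of words, its leaves, such that every past has exactly one suffix among them. The model of a tree with $j$ leaves assigns an arbitrary distribution to each leaf, and $k(g)=(\beta-1)j$. Such a tree has depth at most $j$ and at most $j$ internal nodes. There are at most $4^j$ of them.

For a word $v$, let $c_n[y,v]$ count the $1\le t\le n$ at which $y_t=y$ is preceded by $v$, and let $c_n[v]=\sum_yc_n[y,v]$. We use the Laplace estimator $(c_n[y,v]+a)/(c_n[v]+\beta a)$ with a fixed $a>0$. Its log-likelihood is always within $\beta aj$ of the maximum.

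We consider two infinite families:

- *Markov orders:* $G$ consists of the full trees $Y^i$, $i\ge0$. Put $l=\beta^T(\beta-1)^2$ and $\nu=1$.
- *Context trees:* $G$ consists of all trees. Put $l=(\beta-1)^2$, and let $\nu$ be the number of leaves of the minimal tree $g^*$ of the source.

**Theorem 5** *For either family, let Assumption 3 hold and put $\gamma_n=l\,d(n)/2$. Then*

$$P_n=(1+o(1))\frac{\nu\,\gamma_n^{l/2-1}e^{-\gamma_n}}{\Gamma(l/2)}+O(e^{-n^c}),\qquad\Delta_n=(1+o(1))\frac{\nu\,\gamma_n^{l/2}e^{-\gamma_n}}{n\,\Gamma(l/2)}+O(e^{-n^c}).$$

*All conclusions of Theorem 4 hold, including Eq. (2) for slowly varying $d$. In particular, strong consistency and bounded excess code length are each equivalent to Eq. (3) with this $l$.*

The proof rests on a tail bound that is uniform over all trees.

**Lemma 2** *There are $\lambda,c_0,C>0$ and events $\Omega_N$ with negligible complements such that every tree $\sigma$ with $j$ leaves, all of length at least $T$, satisfies*

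$$P\Big\{\max_{N\le n\le2N}\Lambda_n(\sigma)\ge u,\ \Omega_N\Big\}\le C^je^{-\lambda u}\qquad(u\ge0).$$

*For large $N$, on $\Omega_N$, every word $s$ of length at most $c_0\log N$ satisfies $c_n[s]\ge N\pi[s]/2\ge N^{9/10}/2$ for $N\le n\le2N$.*

Proof of Lemma 2: We condition on the past and take $N$ large. Let $\theta_{\min}$ be the least transition probability.

Step 1. We treat small trees. Since $\pi[s]\ge c\,\theta_{\min}^{|s|}$, we can choose $c_0$ so that $\pi[s]\ge N^{-1/10}$ for $|s|\le c_0\log N$. Let $\Omega_N$ be the event that $|c_n[s]-n\pi[s]|\le N^{4/5}$ for all these $s$ and all $n\le2N$.

Expected visit counts of a finite irreducible chain differ from their stationary values by $O(1)$, from any initial state. So the Doob martingale of $c_n[s]$ starts within $O(\log N)$ of $n\pi[s]$ and has increments $O(\log N)$. By Azuma's inequality and a union bound, the complement of $\Omega_N$ is negligible.

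Let $j\le c_0\log N$. For each leaf $s$, put $m_s=N\pi[s]$, and let $e_s\in\mathbb R^\beta$ have entries $c_n[y,s]-c_n[s]\theta^*(y|s)$. By Hoeffding's lemma, for any vectors $w_s$,
$$\exp\sum_s\big(w_s\cdot e_s-c_n[s]\,\|w_s\|^2/2\big)$$
is a supermartingale. Average it over independent $w_s\sim N(0,I/m_s)$, as in the method of mixtures [12]. The result is the supermartingale

$$\prod_s\Big(1+\frac{c_n[s]}{m_s}\Big)^{-\beta/2}\exp\frac{\|e_s\|^2}{2(c_n[s]+m_s)}.$$

On $\Omega_N$ we have $m_s/2\le c_n[s]\le3m_s$ for $N\le n\le2N$. Also $\Lambda_n(\sigma)\le\sum_s\|e_s\|^2/(\theta_{\min}c_n[s])$. The supermartingale is therefore at least $2^{-\beta j}\exp(\theta_{\min}\Lambda_n(\sigma)/6)$, and the maximal inequality gives the claim.

Step 2. We bound the statistic of one $\beta\times\beta$ table. Let the table have the hypergeometric distribution with arbitrary fixed margins. Let $r_b$ and $\hat p_b$ be the total and the frequencies of row $b$, and let $\bar p$ be the column frequencies. We claim that $I=\sum_br_bD(\hat p_b\|\bar p)$ satisfies

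$$E\,e^{I/(2\beta)}\le2^{\beta-1}. \tag{18}$$

By Hölder's inequality, it suffices to bound $E\exp(r_bD(\hat p_b\|\bar p)/2)$ by $2^{\beta-1}$. This is the expectation of a convex function of a sample drawn without replacement, and it can only increase under sampling with replacement [10]. Indeed, draw with replacement until $r_b$ distinct objects have appeared. Given that set, each of the first $r_b$ draws is uniform on it, and Jensen's inequality applies.

For $r$ draws with replacement from any $p$ on $\beta$ symbols, Agrawal [1] proved $E\,e^{trD(\hat p\|p)}\le(1-t)^{-(\beta-1)}$ for $0\le t<1$. Taking $t=1/2$ proves Eq. (18).

Step 3. We treat large trees. Let $m$ be the depth of $\sigma$. For $T\le i\le m$, call $(c_n[y,v])_{|v|=i}$ the counts of level $i$, and put

$$F_i=\prod_{|v|=i}\ c_n[v]!\prod_y\frac{\theta^*(y|v)^{c_n[y,v]}}{c_n[y,v]!}.$$

A sequence is determined by the lists of symbols that follow each word of length $m$. Hence the probability of given counts of level $m$ is at most $F_m$.

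For $|v|\ge T$ and $b\in Y$, we have $\theta^*(y|bv)=\theta^*(y|v)$. Therefore

$$\frac{F_{i+1}}{F_i}=\prod_{|v|=i}\frac{\prod_bc_n[bv]!\ \prod_yc_n[y,v]!}{c_n[v]!\ \prod_{b,y}c_n[y,bv]!}. \tag{19}$$

The factor for $v$ is the hypergeometric probability of the table $(c_n[y,bv])_{b,y}$. If $I_v$ is the statistic of that table, then

$$\Lambda_n(\sigma)=\Lambda_n(Y^T)+\sum_{v\text{ internal},\ |v|\ge T}I_v.$$

Fix the last $m$ symbols of $y_{-\infty}^n$. The counts of level $i$ then determine all margins in Eq. (19). The column sums are those counts themselves. For the row sums, $c_n[v'y']$ differs from $c_n[y',v']$ only by the known endpoint terms at times $0$ and $n$.

Now sum $F_me^{\Lambda_n(\sigma)/(2\beta)}$ over the counts, beginning at the deepest level. At each level, enlarge the sum to all tables with the given margins. By Eq. (18), an internal node contributes a factor at most $2^{\beta-1}$. Every other word contributes one. At level $T$, there are at most $(n+1)^{\beta^{T+1}}$ arrays of counts, and $F_T\le e^{-\Lambda_n(Y^T)}$. Thus

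$$E\,e^{\Lambda_n(\sigma)/(2\beta)}\le\beta^m(n+1)^{\beta^{T+1}}2^{(\beta-1)j}.$$

For $j>c_0\log N$, any fixed power of $N$ is at most $C^j$. Markov's inequality and a union bound over $n\le2N$ finish the proof. Q.E.D.

Proof of Theorem 5: Choose an integer $j_0\ge8l/\lambda$ that is at least $\beta$ times the number of leaves of $g^*$. Let $G_0$ consist of the trees in $G$ with at most $j_0$ leaves. Let $\hat g_n^0$ minimize the criterion over $G_0$, with $\hat g_n^0=\hat g_n$ whenever $\hat g_n\in G_0$.

Step 1. With $S=Y^{j_0}$, the family $G_0$ satisfies Assumptions 1′ and 2-4. The chain is aperiodic, and (N) holds by Example 1.

There are $\nu$ smallest rivals: the next order in the first family, and the trees obtained by splitting one leaf in the second. Their new tangent directions form mutually orthogonal subspaces of dimension $l$. All other rivals have $l_g\ge2l$. Therefore

$$q(\gamma)\simeq\nu P\{\chi^2_l>2\gamma\}\simeq\nu\,\gamma^{l/2-1}e^{-\gamma}/\Gamma(l/2).$$

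Theorems 1-3, combined as in Theorem 4, give all the assertions for $\hat g_n^0$.

Step 2. Suppose that $\hat g_n$ has $j>j_0$ leaves. Let $\sigma$ be its common refinement with $Y^{j_0}$, which has at most $j+\beta^{j_0}$ leaves. Since $\hat g_n$ was preferred to $g^*$, we have $\Lambda_n(\sigma)\ge j\,d(n)/4$. By Lemma 2, for large $N$,

$$P\{\hat g_n\notin G_0\text{ for some }N\le n\le2N\}\le\sum_{j>j_0}C^je^{-\lambda jd(N)/4}+O(e^{-N^c})\le e^{-2\gamma_N}+O(e^{-N^c}). \tag{20}$$

This transfers the formula for $P_n$ from $G_0$ to $G$. Summed over dyadic blocks, it also transfers both parts of Theorem 2. For the lower bounds, note that an error of $\hat g_n^0$ implies an error of $\hat g_n$.

Step 3. It remains to bound the losses of $\hat g_n$ and $\hat g_n^0$ on $\{\hat g_n\notin G_0\}$. Each loss is always $O(\log n)$. By the sum in Eq. (20), the cases in which $\sigma$ has more than $c_0\log n$ leaves have probability at most $n^{-2}e^{-2\gamma_n}+O(e^{-n^c})$. Among the other cases, those with $\Lambda_n(\sigma)>\sqrt n$ are negligible by Lemma 2.

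Consider the remaining cases, on $\Omega_n$. Let $\hat\theta$ be either of the two estimates, and let $\hat p_s$ be the empirical distribution at a leaf $s$ of $\sigma$. Both selected models are at least as good as $g^*$ for the criterion, so $\ell_n(\hat\theta)\ge-C(j+d(n))\ge-C\Lambda_n(\sigma)$. Hence

$$\sum_sc_n[s]D(\hat p_s\|\theta^*(\cdot|s))=\Lambda_n(\sigma),\qquad\sum_sc_n[s]D(\hat p_s\|\hat\theta(\cdot|s))\le C\Lambda_n(\sigma).$$

By Pinsker's inequality,
$$\|\hat\theta(\cdot|s)-\theta^*(\cdot|s)\|^2\le C\Lambda_n(\sigma)/c_n[s]=o(1).$$
So the loss at every leaf is at most $C^j\Lambda_n(\sigma)/n$. Integrate the tail in Lemma 2 above $j\,d(n)/4$, and sum over the trees with $j>j_0$. The total is $O(e^{-2\gamma_n}/n)$, which transfers the formula for $\Delta_n$. Q.E.D.

**Example 3** *For large $n$, let $d(n)=(2/l)(\log\log n+b\log\log\log n)$. The selection is strongly consistent, and the excess code length is bounded, exactly when $b>l/2+1$. The leading constant $2$ is thus minimal only when $l=1$. For $d(n)=\log n$,*

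$$P\{\hat g_n\ne g^*\text{ for some }n\ge N\}\simeq\sum_{n\ge N}\Delta_n\simeq\frac\nu{\Gamma(l/2+1)}\Big(\frac{l\log N}{2N}\Big)^{l/2}.$$

For consistency alone, positivity of the transition probabilities can be dropped.

**Corollary 1** *Under Assumption 3, the order estimator with no bound on the order is strongly consistent for every stationary irreducible Markov chain of finite order on $Y$ if and only if Eq. (3) holds with $l=(\beta-1)^2$. The same is true if, as in [4], no past is given and the likelihood of order $i$ omits the first $i$ symbols.*

Proof of Corollary 1: Necessity is Theorem 5 with $T=0$.

For sufficiency, put $\gamma_n=(\beta-1)^2d(n)/2$. Eq. (3) and monotonicity give $\sum_ie^{-\gamma_{2^i}}<\infty$ and $\gamma_n\ge\log\log n-C$.

Discard all words and transitions of probability zero, and let $\theta_{\min}$ be the least remaining transition probability. The proof of Lemma 2 then uses only irreducibility. So Eq. (20) holds, and a.s. only finitely many fixed orders compete for large $n$. Orders below $T$ are eventually rejected, because their conditional entropy is strictly larger and $d(n)=o(n)$.

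Let $T\ge1$, and fix $i>T$. Apply Steps 1 and 2 of the proof of Theorem 1 to the full model on the transitions of positive probability. They give $\Lambda_n(Y^i)=|U_{\log n}|^2/2+o(1)$ a.s. By the law of the iterated logarithm, this is at most $(1+o(1))\log\log n$. The difference of the compensation terms is at least $\beta\gamma_n\ge2\log\log n-C$, so order $i$ is eventually rejected.

Let $T=0$. A constant source is trivial. Otherwise, apply Theorem 2 to the finitely many competing orders on the support of the source, keeping the numbers $k(g)$. The $\chi^2$ variables have no more degrees of freedom than before, so Eq. (3) suffices.

Finally, suppose that the first $i$ symbols are omitted. For fixed $i\ge T$, this typically changes $\Lambda_n(Y^i)$ by $O(1)$. Eq. (10) then holds with a sufficiently large constant $\vartheta$, which leaves part 1 of Theorem 2 unchanged. For the large orders, apply the proof of Lemma 2 to $y_{i+1}^n$. The omitted true log-probabilities add $O(i)$, which is absorbed in the factor $C^j$, $j=\beta^i$. Q.E.D.

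## References

[1] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy", *IEEE Trans. on Information Theory*, vol. 66, 2020.

[2] D. Aldous, *Probability Approximations via the Poisson Clumping Heuristic*, Springer, 1989.

[3] S. M. Berman, *Sojourns and Extremes of Stochastic Processes*, Wadsworth and Brooks/Cole, 1992.

[4] I. Csiszár and P. C. Shields, "The consistency of the BIC Markov order estimator", *Ann. Statist.*, vol. 28, pp. 1601-1619, 2000.

[5] M. Drton, "Likelihood ratio tests and singularities", *Ann. Statist.*, vol. 37, pp. 979-1012, 2009. (It builds on [6].)

[6] H. Chernoff, "On the distribution of the likelihood ratio", *Ann. Math. Statist.*, vol. 25, pp. 573-578, 1954.

[7] A. Garivier, "Consistency of the unlimited BIC context tree estimator", *IEEE Trans. on Information Theory*, vol. 52, pp. 4630-4635, 2006.

[8] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties", *IEEE Trans. on Information Theory*, vol. 59, pp. 1115-1128, 2013.

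[9] E. J. Hannan and B. G. Quinn, "The determination of the order of an autoregression", *J. Roy. Statist. Soc.*, Ser. B, vol. 41, pp. 190-195, 1979.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables", *J. Amer. Statist. Assoc.*, vol. 58, pp. 13-30, 1963.

[11] K. Itô and H. P. McKean, *Diffusion Processes and Their Sample Paths*, Springer, 1965.

[12] H. Robbins and D. Siegmund, "Boundary crossing probabilities for the Wiener process and sample sums", *Ann. Math. Statist.*, vol. 41, pp. 1410-1429, 1970.

[13] T. P. Speed and B. Yu, "Model selection and prediction: normal regression", *Ann. Inst. Statist. Math.*, vol. 45, pp. 35-54, 1993.

[14] J. Suzuki, "On the error probability of model selection for classification".

[15] Z. Talata, "Divergence rates of Markov order estimators and their application to statistical estimation of stationary ergodic processes", *Bernoulli*, vol. 19, 2013. arXiv:1307.6338.

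[16] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures", *Duke Math. J.*, vol. 84, pp. 497-540, 1996.

[17] R. van Handel, "On the minimal penalty for Markov order estimation", *Probab. Theory Related Fields*, vol. 150, pp. 709-738, 2011.

[18] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[19] P. Whittle, "Some distribution and moment formulae for the Markov chain", *J. Roy. Statist. Soc.*, Ser. B, vol. 17, pp. 235-242, 1955.

[20] A. Yu. Zaitsev, "Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments", *ESAIM: Probab. Statist.*, vol. 2, pp. 41-108, 1998.
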